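# How Transformers Learn Causal Structure When Every Weight Is Trained

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-layer transformers trained on sequences with latent causal structure develop an induction head. Existing convergence proofs supply much of this circuit in advance: they freeze the blocks of weights that it does not use, and most train the rest in stages. We prove that gradient descent selects the circuit itself. Every entry of both attention matrices and of the output matrix starts from a small Gaussian value and is updated at every step, with one constant learning rate per layer. For a class of latent trees and priors over doubly stochastic transitions, which includes in-context Markov chains, the first layer recovers every edge of the tree. The two token blocks of the induction head grow, and the other seven remain polynomially small in the context length. The loss then approaches the Bayes risk, for every prior in the class under the square loss, and for noisy permutations under cross entropy. The proof also describes the trajectory: a long plateau is followed by an accelerating wave in which edges are learned from early positions to late ones.

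## 1 Introduction

An induction head [2] predicts the next token by finding earlier occurrences of the current token and copying what followed them. It is the best understood mechanism for in-context learning, and it appears abruptly during training.

Nichani, Damian and Lee [1] introduced a task on which its formation can be studied exactly. All sequences share a hidden causal graph, and each has its own transition matrix. In their experiments, training a two-layer transformer leaves only three large blocks of weights, one of which encodes the graph. Their theorem begins from this observation. It sets all other blocks to zero, fixes the output layer at its final value, initializes the second layer in the correct direction, and trains the two attention layers in turn.

These restrictions remove real competitors. The unrestricted model can also copy the token *before* a match, estimate transitions within a single layer, or place all of its attention on a few early positions. Some of these alternatives initially receive gradients as large as that of the induction head. This leaves a basic question:

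<p align="center"><b>Does gradient descent find the induction head when nothing is fixed in advance?</b></p>

### 1.1 Our Contributions

We answer this question affirmatively for the two-layer disentangled transformer, on a class of tree-structured tasks.

- From an isotropic Gaussian initialization, simultaneous gradient descent on all weights recovers the whole tree and forms the three-block circuit observed in [1] (Theorem 1(a)).
- Training then brings the loss within $T^{-c}$ of the Bayes risk, where $T$ is the context length (Theorem 1(b)). The trained model also works for transitions outside the support of the prior (Theorem 2).
- We determine the length of the plateau and the time at which each edge is learned, up to constant factors (Theorem 3).
- With probability about one half, both token blocks of the circuit come out negative. The resulting head attends away from matches and subtracts what it reads. With a large enough output learning rate, it too reaches the Bayes risk.

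Our model and algorithm are much less restricted than those in the theorem of [1], while our class of data distributions is narrower. Section 6 lists the restrictions.

### 1.2 Related Work

**Training dynamics of reduced models.** Bietti et al. [3] and Edelman et al. [4] analyze a few gradient steps in simplified models. The latter also use doubly stochastic chains to remove the unigram signal, as we do. Chen et al. [5], Wang et al. [6] and Ekbote et al. [7] prove convergence to induction heads for restricted parameterizations trained in stages. Cheng et al. [8] recover graphs with several parents by training positional attention on a specially designed objective. Varre et al. [9] relate plateaus to near-stationary points of the loss.

**Symmetry reductions of the full model.** Three recent papers are closest to ours. Muşat et al. [10] prove that training from zero stays in a 19-dimensional subspace. They observe experimentally that only three coordinates matter, and they analyze the dynamics with the other sixteen frozen. Their follow-up [11] gives invariant subspaces for many tasks, with attraction shown only empirically. Gibson, Cui and Reddy [12] reduce a Markov chain task to essentially the token coordinates of our Section 3.2. They derive an effective theory of the plateau for the coordinates that dominate in simulations. To our knowledge, no earlier work proves that the competing coordinates stay small, or proves convergence with all weights trained.

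**Techniques.** The use of symmetry follows [1, 10, 11, 12]. Escape from a small initialization along the top eigenvector of the Hessian is familiar from matrix factorization [13]. Our analysis of a single attention row builds on [1] and resembles that of softmax policy gradient [14].

## 2 Setup

### 2.1 Transformer Architecture

The alphabet is $[S]$. Write $d=S-1$, $\nu=\mathbf 1/S$ and $\Pi=I_S-\mathbf 1\mathbf 1^\top/S$. The norm $|\cdot|$ is Euclidean or Frobenius.

We use the disentangled transformer of [1, 15], with one head per layer. For a scale $\lambda>0$, the embeddings are
$$\tilde x_i=(e_{s_i},\lambda e_i)\in\mathbb R^{S+T-1}\quad(i<T),\qquad \tilde x_T=(e_{s_T},0).$$
The query is always the last token, and as in [10] it has no positional embedding. Let $\operatorname{attn}(h;A)_i=\sum_{j\le i}\operatorname{softmax}_{j\le i}(h_i^\top Ah_j)\,h_j$. The model is
$$h_i^{(1)}=\big(\tilde x_i,\operatorname{attn}(\tilde x;A^{(1)})_i\big),\qquad h^{(2)}_i=\big(h_i^{(1)},\operatorname{attn}(h^{(1)};A^{(2)})_i\big),\qquad z=\Pi Wh_T^{(2)} .$$
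The matrices $\Theta=(A^{(1)},A^{(2)},W)$ are unconstrained.

### 2.2 Problem Setup: Random Sequences on a Latent Tree

Let $\mathcal G$ be a tree on $[T-1]$ with root $1$, in which each $i\ge2$ has a parent $p(i)<i$. Let $P_\pi$ be a prior on doubly stochastic matrices. The task of [1] then takes the following form.

**Task 1.**
1. Draw $\pi\sim P_\pi$.
2. Draw $s_1$ uniformly, and $s_i\sim\pi(\cdot\mid s_{p(i)})$ for $2\le i<T$.
3. Draw the query $s=s_T$ uniformly, and the target $s_{T+1}\sim\pi(\cdot\mid s)$.

Put $x_i=e_{s_i}-\nu$, $y=x_{T+1}$ and $B=\pi-\mathbf 1\mathbf 1^\top/S$, and let $B_s$ be row $s$ of $B$. We train on
$$L(\Theta)=\mathbb E\,\ell(z,y),\qquad \ell(z,y)=\varphi(z)-\langle z,y\rangle ,$$
for one of two functions $\varphi$ on $\mathbf 1^\perp$. The choice $\varphi(z)=\log\sum_ke^{z_k}$ gives the *cross entropy* of $\operatorname{softmax}(z)$. The choice $\varphi(z)=|z|^2/2$ gives, up to a constant, the *square loss* of the prediction $\nu+z$. Let $L^*$ be the loss of the best predictor that is told $\pi$.

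We call the loss and the prior *matched* if, almost surely,
$$\nabla\varphi(\theta B_s)-B_s=-\psi(\theta)B_s\qquad\text{for all }\theta\ge0,$$
where $\psi$ is a deterministic smooth function with $\psi'<0$ and a zero $\theta^*>0$. In this case the output $\theta^*B_s$ attains $L^*$.

### 2.3 Examples

**Markov chains.** When $p(i)=i-1$, the task is to learn a Markov chain in context. The square loss is matched to every prior, with $\psi(\theta)=1-\theta$.

**Noisy permutations.** Let $\pi=\rho\Sigma+(1-\rho)\mathbf 1\mathbf 1^\top/S$, where $\Sigma$ is a uniform permutation matrix and $0<\rho<1$. This is associative recall with noise. Define
$$\chi(\beta)=\frac{e^\beta-1}{e^\beta+d}.$$
Since $\operatorname{softmax}(te_k)-\nu=\chi(t)(e_k-\nu)$, cross entropy is matched to this prior, with $\psi(\theta)=1-\chi(\rho\theta)/\rho$.

## 3 What Can the Transformer Learn?

### 3.1 The Induction Head

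The three matrices contain nine token–token blocks. The induction head uses two of them, together with the position–position block of $A^{(1)}$.

**Definition 1.** The weights form a *$(w,\beta)$-induction head for $\mathcal G$ with error $\varepsilon$* if the following hold.

1. On every input, each position $2\le i<T$ gives first-layer attention at least $1-3/T$ to $p(i)$.
2. The block of $A^{(2)}$ that compares the query token with the token copied by the first layer is within $\varepsilon$ of $\beta\Pi$. The block of $W$ that reads the input tokens averaged by the second layer is within $\varepsilon$ of $w\Pi$. The other seven token–token blocks have norm at most $\varepsilon$.
3. For some fixed positive weights $v_i$ with bounded ratios, on every input,
$$\left|\,z-w\,\frac{\sum_{i=2}^{T-1}v_ie^{\beta\mathbf 1\{s_{p(i)}=s\}}x_i}{\sum_{i=2}^{T-1}v_ie^{\beta\mathbf 1\{s_{p(i)}=s\}}}\right|\le\varepsilon. \tag{1}$$

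On long sequences the output is close to $w\chi(\beta)B_s$.

### 3.2 Competing Circuits

Relabeling the alphabet acts orthogonally on $\Theta$. We call $\Theta$ *symmetric* if every relabeling fixes it. A symmetric model has first-layer attention $\hat P$, second-layer attention $\hat v$ and output $z$ given by
$$\begin{aligned}
\hat P_{ij}&=\operatorname{softmax}_{j\le i}\big(a\langle x_i,x_j\rangle+A_{ij}+\alpha_j\big),\qquad u_i=\textstyle\sum_j\hat P_{ij}x_j,\\
\hat v_i&=\operatorname{softmax}_{i\le T}\Big(\langle x_T,b_1x_i+\beta u_i\rangle+\langle u_T,b_2x_i+b_3u_i\rangle\\
&\qquad\qquad+m_i+\textstyle\sum_k\hat P_{ik}m'_k+\sum_l\hat P_{Tl}\big(Q_{li}+\sum_k\hat P_{ik}Q'_{lk}\big)\Big),\\
z&=w_0x_T+w_1u_T+\textstyle\sum_i\hat v_i(wx_i+w_2u_i).
\end{aligned}\tag{2}$$
The nine scalars are the coefficients of $\Pi$ in the token–token blocks. The position–position blocks are $A/\lambda^2$, $Q/\lambda^2$ and $Q'/\lambda^2$. The token–position block of $A^{(1)}$ is $\mathbf 1\alpha^\top/\lambda$, and each of $m,m'$ is the sum of two such vectors from $A^{(2)}$. Entries indexed by $T$ are zero. The remaining symmetric directions never affect $z$ and are never updated.

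Write
$$\xi=(a,b_1,b_2,b_3,w_0,w_1,w_2),\qquad\vartheta=(w,\beta,\xi),$$
and call the entries of $\alpha,m,m',Q,Q'$ the *auxiliary* parameters. The pair $(w_2,b_1)$ is a reverse induction head, $(w_1,a)$ and $(w,b_1)$ are one-layer circuits, and the auxiliary parameters can create attention sinks. We must control all of these. We must also control the asymmetric directions, since the initialization is not symmetric.

## 4 Main Results

### 4.1 Training Algorithm

**Algorithm 1.** The inputs are $K,M,\eta,\sigma>0$. Set $\lambda=\sqrt{KT}$, and draw every entry of $\Theta$ independently from $\mathcal N(0,\sigma^2)$. At every step, update simultaneously
$$A^{(1)}\leftarrow A^{(1)}-K\eta\nabla_{A^{(1)}}L,\qquad A^{(2)}\leftarrow A^{(2)}-\eta\nabla_{A^{(2)}}L,\qquad W\leftarrow W-M^2\eta\nabla_WL .$$

The constants $K$ and $M$ do not depend on $T$. The scale $\lambda\asymp\sqrt T$ gives each positional coordinate a mean square of constant order over the context.

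**Assumption 1 (Prior).** The law of the doubly stochastic matrix $\pi$ is invariant under separate permutations of its rows and of its columns. Moreover $\mathbb E|B|^2>0$, and $\|B\|_{\rm op}\le\rho$ almost surely for some $\rho\in(0,1)$.

The next assumption says that a parent is much more informative than other relatives. For $j,k<T$, let $C_{jk}=S\,\mathbb E[x_kx_j^\top\mid\pi]$. This is a product of $\operatorname{dist}(j,k)$ factors $B$ or $B^\top$, with $C_{j,p(j)}=B$ and $C_{jj}=\Pi$. Define
$$\Gamma_{jk}=\frac{d}{\mathbb E|B|^2}\,\sup_{U,V}\big|\mathbb E\langle BU,VC_{jk}\rangle\big|,$$
where $U=\Pi U\Pi$ and $V=\Pi V\Pi$ have unit norm. Then $\Gamma_{j,p(j)}=1$ and $\Gamma_{jj}=0$.

**Assumption 2 (Tree).** Degrees are at most $\Delta$, and $\sum_k\rho^{\operatorname{dist}(j,k)}\le\kappa$ for all $j$. For a sufficiently small constant $\delta=\delta(\Delta)$,
$$\max_j\sum_{k:\,k\ne p(j)}\Gamma_{jk}\le\delta,\qquad\max_k\sum_{j:\,p(j)\ne k}\Gamma_{jk}\le\delta .$$

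**Proposition 1.** Under Assumption 1, Assumption 2 holds uniformly in $T$ in each of the following cases.

(a) $\mathcal G$ is the Markov chain, $\rho<1$ is arbitrary, and $\mathbb E|B|^2\ge C(\rho)$. This includes noisy permutations at any noise level, once $S$ is large.

(b) $\mathcal G$ is any tree of degree at most $\Delta$, $\rho\le\delta/(4\Delta^2)$, and $d\ge2\Delta/\delta$.

### 4.2 Main Theorem

**Theorem 1 (Guarantee for Algorithm 1).** Fix $\Delta$, $\kappa$, a prior satisfying Assumption 1, either loss, and $M>0$. For every sufficiently large constant $K$, there are $c,C,T_0>0$ with the following property. Let $T\ge T_0$, let $\mathcal G$ satisfy Assumption 2, and let $\eta\le T^{-C}$ and $\sigma\le e^{-\log^4T}$. Then with probability $1-O(T^{-2})$:

(a) After $n_1\asymp T\log(1/\sigma)/(\eta\log T)$ steps, the weights form a $(w,\beta)$-induction head for $\mathcal G$ with error $T^{-c}$ and $w\chi(\beta)\ge c$. Each sign of $\beta$ occurs with probability $\frac12-O(T^{-2})$.

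(b) Suppose that the loss and prior are matched, and that either $M\ge12S\theta^*$ or $\beta>0$ in (a). After $O(\eta^{-1}\log T)$ further steps, the weights again form an induction head for $\mathcal G$ with error $T^{-c}$, and
$$|w\chi(\beta)-\theta^*|\le T^{-c},\qquad L(\Theta)-L^*\le T^{-c}.$$

On the positive branch, the final $\beta$ tends to infinity as $M\to0$, by (17) below. The hard-attention construction of [1] is thus the limit of a slow output layer.

**Theorem 2 (Out-of-distribution generalization).** Take the model of Theorem 1(b), trained with the square loss. Run Task 1 with any fixed doubly stochastic $\tilde\pi$ such that $\|\tilde\pi-\mathbf 1\mathbf 1^\top/S\|_{\rm op}\le\rho$. Then $\mathbb E|\nu+z-\tilde\pi(\cdot\mid s)|^2\le T^{-c}$.

**Theorem 3 (Order of learning).** In Theorem 1(a), each position $\log^2T\le i<T$ first gives half of its attention to its parent $\Theta(T/(i\eta))$ steps before step $n_1$.

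Thus 99% of the edges appear within the last $O(1/\eta)$ steps, after a plateau of more than $T/\eta$ steps.

## 5 Proof Sketch

The stages below are features of the trajectory. The algorithm is the same throughout.

### 5.1 Stage 1: Leaving the Origin

At the origin, position $i$ gives weight $1/i$ to its parent. Averaging over $i$ couples the second layer to the output with strength of order $(\log T)/T$. The one-layer circuits have strength only $O(1/T)$. As a result, the most unstable direction is symmetric, with
$$(w,w_2,\beta)\ \text{ approximately proportional to }\ (1,1,\sqrt2).$$
This is not yet an induction head, because the wrong output block $w_2$ is as large as $w$.

### 5.2 Stage 2: Learning the Tree

We measure progress by a clock $\tau$ that runs at a rate proportional to $w\beta$. Row $i$ finds its parent when $\tau\asymp i$. Each learned row strengthens the coupling between $w$ and $\beta$, which speeds up the clock. It does not strengthen the coupling between $w_2$ and $\beta$, so $w_2$ falls behind.

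A Taylor expansion controls $\xi$ only while the weights are small. Beyond that range we use a cancellation that holds at all values of $w$ and $\beta$. Under Assumption 1, the query token is independent of its row $B_s$ and of the target. This makes the gradient in all seven competing directions nearly vanish at $\xi=0$ (Lemma 4).

### 5.3 Stage 3: Decreasing the Loss

Once every row has found its parent, $(w,\beta)$ follows a planar flow along which $w\chi(\beta)\to\theta^*$. An exact three-point computation shows that the parent remains the best position for each row, even though the second softmax is now nonlinear.

## 6 Limitations

Our priors are doubly stochastic, which excludes the independent Dirichlet rows used in the experiments of [1]. We treat connected trees in which the parent dominates, and we do not cover forests with many roots or graphs with several parents. Under cross entropy, we reach the Bayes risk only for matched priors.

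The analysis uses population gradients and a quasi-polynomially small initialization, and it stops at a finite time. The threshold $T_0$ is large, because $\log T$ must exceed constants that depend on the prior and on $K$. We do not know whether the theorem holds with $K=1$.

## A Correlations on the Tree

In the appendices, unsubscripted constants $C,c$ depend only on $\Delta$. The symbols $O,\lesssim,\asymp$ may also depend on $\kappa$, the prior, the loss and $M$. A subscript $K$ allows dependence on $K$. We choose $\delta$ small, then $K$ large, then $T$ large. Put $I=\log^2T$.

**Lemma 1.**

(a) The target $y$ has mean zero. It is independent of $(\pi,s_1,\dots,s_{T-1})$, and of each pair $(s_j,s_k)$ with $j,k\le T$. The query $s$ is independent of $(B_s,y)$.

(b) If the $F_j$, $j<T$, are uniformly bounded functions of $(\pi,s,s_j,s_{p(j)})$, then $\operatorname{Var}(\sum_j\omega_jF_j\mid\pi,s)\lesssim|\omega|^2$.

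(c) For fixed $n$ and distinct $j_1,\dots,j_n<T$, the law of $(s_{j_1},\dots,s_{j_n})$ given $\pi$ is within $O(\sum_{k\ne l}\rho^{\operatorname{dist}(j_k,j_l)})$ of uniform.

*Proof.* (a) Given $\pi$ and the context, the target is uniform, because $\pi$ is doubly stochastic. The pair $(s_T,s_{T+1})$ is uniform because $\mathbb EB=0$, and each $s_j$ with $j<T$ is uniform given $(\pi,s_T,s_{T+1})$. The last claim holds because all rows of $B$ have the same law.

(b) Given $\pi$, the context is a Markov field on the tree, with transition $\pi$ or $\pi^\top$ along each edge. Passing a centered function along a path of length $k$ contracts it by $\rho^k$. Hence $|\operatorname{Cov}(F_j,F_k)|\lesssim\rho^{\operatorname{dist}(j,k)}$, and Schur's test applies.

(c) It suffices to bound the expectation of a product of centered functions at two or more of the positions. Root the subtree that they span at one of them, and mark these positions and all branch points. Take a deepest marked vertex $o$ that has marked descendants. Those descendants are leaves, joined to $o$ by disjoint paths. Conditioning on $s_o$ gives a factor $O(\rho^k)$ for each path of length $k$. Either $o$ is one of the positions or there are at least two paths. In both cases the product is $O(\rho^{\operatorname{dist}})$ for some pair. ∎

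Define
$$g=\frac{\mathbb E|B|^2}{S^2},\qquad G_{jk}=\mathbb E\langle y,x_j\rangle\langle x_T,x_k\rangle .$$
For centered $U,V$ and $j,k<T$,
$$\mathbb E\big[y^\top Ux_j\cdot x_T^\top Vx_k\big]=S^{-2}\,\mathbb E\langle BU,VC_{jk}\rangle. \tag{3}$$
Thus $G_{j,p(j)}=g$ and $|G_{jk}|\le g\Gamma_{jk}$. By Lemma 1(a), $G_{jk}=0$ if $j=k$ or if either index is $T$.

Assumption 1 gives $\mathbb EB_{ik}B_{jl}=d^{-2}\,\mathbb E|B|^2\,\Pi_{ij}\Pi_{kl}$. Hence
$$\mathbb E\langle BU,VB\rangle=\frac{\mathbb E|B|^2}{d^2}\operatorname{tr}U\operatorname{tr}V,\qquad\mathbb E\langle BU,VB^\top\rangle=\frac{\mathbb E|B|^2}{d^2}\operatorname{tr}(UV). \tag{4}$$

**Proof of Proposition 1.** By symmetry, $\mathbb EB^\top B$ and $\mathbb EC_{jk}C_{jk}^\top$ are multiples of $\Pi$. For $j\ne k$ we have $|C_{jk}|\le\rho^{\operatorname{dist}(j,k)-1}|B|$, so Cauchy–Schwarz gives $\Gamma_{jk}\le\rho^{\operatorname{dist}(j,k)-1}$. By (4), $\Gamma_{p(j),j}=1/d$. In case (b), we can take $\kappa=2$, and both sums in Assumption 2 are at most $\Delta/d+\Delta^2\rho/(1-\Delta\rho)\le\delta$.

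In case (a), take $\kappa=2/(1-\rho)$. It is enough to prove that $\Gamma_{jk}\le Cn^2/\mathbb E|B|^2$ when $n=|j-k|\ge1$ and $k\ne p(j)$, since the two bounds together make the sums small. Here $C_{jk}$ is the centered version of $\pi'=\pi^n$ with $n\ge2$, or of $\pi'=(\pi^\top)^n$.

We first show that $\mathbb E\langle\pi,\pi'\rangle\le Cn^2$. This is trivial if $n>S/2$. Otherwise replace $\pi$ by $\pi\Sigma$, with $\Sigma$ an independent uniform permutation that is revealed only when needed. A step of the walk draws an intermediate state from $\pi$ and then applies $\Sigma$. While the intermediate states are distinct, each new state has conditional probabilities at most $1/(S-n)$. By double stochasticity, so does the next intermediate state.

For $\pi'=(\pi^\top)^n$, the quantity $\langle\pi,\pi'\rangle/S$ is the probability of returning to a uniform start after $n+1$ steps. For $\pi'=\pi^n$, it is the probability that the $n$th intermediate state equals an independent first intermediate state from the same start. In both cases, a union bound over this coincidence and over repeated intermediate states gives $Cn^2/S$.

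Now write $\mathbb E\langle BU,VC_{jk}\rangle=\sum t(a,b,a',b')V_{aa'}U_{bb'}$, where $t=\mathbb E\pi_{ab}\pi'_{a'b'}\in[0,1/S]$. The function $t$ depends only on which indices are equal. Expand it over partitions of the four indices, using the indicators that the indices within each part agree. All coefficients are at most $C/S$. Partitions with a singleton contribute nothing, because $U$ and $V$ are centered.

Three of the four remaining partitions give bilinear forms of norm at most one. The fourth, $\{a,a'\}\{b,b'\}$, gives $\operatorname{tr}U\operatorname{tr}V$, which has norm $d$. Its coefficient is a signed sum of four values of $t$. One is at most $\mathbb E\langle\pi,\pi'\rangle/(Sd)$. The other three are at most $C/S^2$, because $\sum_{b,b'}t=\sum_{a,a'}t=1$. The total norm is therefore at most $Cn^2/S$. ∎

## B Gradient Computations

### B.1 Notation and Regular Points

Replace $W$ by $W/M$, $\varphi(z)$ by $\varphi(Mz)/M$, and $\eta$ by $M\eta$. This reduces to $M=1$, with $\theta^*$ replaced by $\theta^*/M$. The initial variance of $W$ changes only by a constant factor.

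Let one step take time $\eta/d$. On symmetric parameters, the corresponding gradient flow moves each coordinate of (2) at minus its partial derivative times the following rate:

| coordinate | $a$ | rest of $\vartheta$ | $A$ | $\alpha$ | $m,m'$ | $Q,Q'$ |
|---|---|---|---|---|---|---|
| rate | $K$ | $1$ | $dK^3T^2$ | $dK^2T/S$ | $2dKT/S$ | $dK^2T^2$ |

Let $P$ and $v$ be the deterministic attention weights obtained by setting $\vartheta=0$ in (2). Put
$$q_i=P_{i,p(i)},\qquad n_k=\sum_{i\le T}P_{ik},\qquad f=g\sum_{i=2}^{T-1}v_iq_i .$$
A symmetric point is *regular* if:

- $\vartheta$ and the auxiliary parameters are bounded by a constant;
- $P_{ij}\le2q_i$ for $2\le i<T$;
- $P_{ij}\le C(1-q_i)/i$ for $I\le i<T$ and $j\ne p(i)$.

All of Appendix B concerns regular points, and implied constants may depend on the bound in the first condition.

At a regular point $v_j,P_{Tj}\asymp1/T$, $f\gtrsim(\log T)/T$, and $n_k\lesssim\log(eT/k)+I\mathbf 1\{k<I\}$. Hence
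$$|\omega|^2\lesssim1/T\quad\text{and}\quad\|\omega\|_\infty\lesssim I/T\qquad\text{for }\omega\in\{v,\ P_T,\ P^\top v\}. \tag{5}$$
The ratios $\hat v_i/v_i$ and $\hat P_{ij}/P_{ij}$ are bounded above and below, and have bounded $\vartheta$-derivatives.

An *index average* is formed as follows. Draw boundedly many *outer* indices independently from $\hat v$. Then draw boundedly many *inner* indices independently from rows $\hat P_i$, where $i$ is an outer index or $T$. Average a function of these indices, their tokens and $s_T$.

Differentiating a softmax average introduces a covariance, which can be written with one more independent index. So each $\vartheta$-derivative of $z$ of fixed order is a finite sum of index averages of bounded functions. In particular, it is bounded uniformly in $T$.

**Lemma 2.** At $\vartheta=0$, every index average $F$ of a bounded function satisfies $|\mathbb E\langle y,F\rangle|\lesssim f$.

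*Proof.* Fix the indices, and use Lemma 1(c) to replace the distinct context tokens by independent uniform ones. The expectation then vanishes, because $y$ is independent of $s_T$. It remains to average the cost $\rho^{\operatorname{dist}}$ over pairs of distinct context indices. A pair belonging to the same outer index $2\le i<T$ costs at most $2\kappa q_i$, which averages to $O(f)$. All other pairs are independent, and cost $O(1/T)$ by (5) and Schur's test. ∎

Let $\partial_i$ be the derivative with respect to a constant added to the second-layer score of $i$. Define $\partial_{ij}$ in the same way for the first layer. A row $i<T$ affects only position $i$ of the second layer, so the chain rule gives
$$\partial_iL=v_iH_i,\qquad\partial_{ij}L=v_iP_{ij}\sum_{k\ne j}P_{ik}H_{ijk}\quad(i<T),\qquad\partial_{Tj}L=P_{Tj}H_{Tj}. \tag{6}$$
Each $H$ has bounded $\vartheta$-derivatives and is $O(|\vartheta|^2)$. Indeed, it vanishes at $\vartheta=0$, and its linear term is a combination of the quantities $\mathbb E\langle y,x_j\rangle=0$.

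The derivative in $m'_k$ is $\sum_iv_iP_{ik}(H_i+O(|a||\vartheta|))$. The derivatives in $Q_{lk}$ and $Q'_{lk}$ have the same form as those in $m_k$ and $m'_k$, with an extra factor $P_{Tl}$ and the same type of error. With the rates above,
$$\text{an auxiliary parameter with key position }k\text{ has speed }O\big(K^2(1+n_k)|\vartheta|^2\big). \tag{7}$$

### B.2 Expansion at Small Weights

Define, with sums over $i<T$,
$$f_1=\sum_{i,j}v_iP_{ij}G_{ij},\qquad f_2=\sum_{i,j}v_iP_{ij}G_{ji},\qquad f_3=\sum_{i,j,k}v_iP_{ij}P_{ik}G_{jk}.$$
If $P_{ij}\le e^{3\delta}q_i$ for all $2\le i<T$, Assumption 2 gives
$$|f_1-f|\le C\delta f,\qquad|f_2|\le C\delta f,\qquad-C\delta f\le f_3\le(1+C\delta)f. \tag{8}$$
Since $G_{jj}=0$, a row $i\ge I$ contributes $O(v_i/i)$ to $f_3$. Thus also $|f_3|\lesssim I/T$.

**Lemma 3.**

(a) We have $\mathbb E\langle y,z\rangle=f_1w\beta+f_2w_2b_1+f_3w_2\beta+\mathcal R(\vartheta)$, where for $n=0,1,2$,
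$$|\nabla^n\mathcal R|\lesssim T^{-1}|\vartheta|^{2-n}+f|\vartheta|^{3-n}+|\vartheta|^{4-n}.$$
Also $\|z\|_{L^2}\lesssim|w_0|+T^{-1/2}|\vartheta|+|\vartheta|^2$.

(b) For a constant $c_0>0$, the flow satisfies $\dot w_0=-c_0w_0+O(|\vartheta|/T+|\vartheta|^2)$ and
$$\begin{gathered}\dot w=f_1\beta+r,\qquad\dot\beta=f_1w+f_3w_2+r,\qquad\dot w_2=f_3\beta+f_2b_1+r,\\ \dot b_1=f_2w_2+r,\qquad\dot w_1,\dot b_2,\dot b_3=r,\qquad\dot a=Kr.\end{gathered}\tag{9}$$
Each $r$ denotes a term of size $O\big(|\vartheta|/T+f|\vartheta|^2+|\vartheta|^3+|w_0|(T^{-1/2}+|\vartheta|)\big)$.

(c) Suppose the auxiliary parameters are at most $\varrho$ in absolute value. For $i<T$, put
$$F_j=w\beta G_{ij}+w_2b_1G_{ji}+w_2\beta\sum_k(G_{jk}+G_{kj})P_{ik}.$$
Then
$$-\partial_{ij}L=v_iP_{ij}\Big[F_j-\sum_kP_{ik}F_k+O\big((1-P_{ij})|\vartheta|^2(\varrho+I/T+|\vartheta|)\big)\Big].$$

*Proof.* (a) The linear part of $z$ is
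$$z^{(1)}=\sum_j(w_0e_T+w_1P_T+wv+w_2P^\top v)_j\,x_j .$$
It is uncorrelated with $y$. Lemma 1(b) and (5) give the bound on $\|z\|_{L^2}$.

Let $V_i=wx_i+w_2u_i$, and let $R_i$ be the part of the second-layer score that is linear in $\vartheta$. With attention weights evaluated at $\vartheta=0$, the quadratic part is
$$z^{(2)}=\sum_iv_i\Big(V_i-\sum_{i'}v_{i'}V_{i'}\Big)R_i+a\Big(w_1\partial_au_T+w_2\sum_iv_i\partial_au_i\Big),$$
where $\partial_a\hat P_{ij}=P_{ij}\langle x_i,x_j-u_i\rangle$. Expand each $u_i$ into tokens. Every coefficient of $\mathbb E\langle y,z^{(2)}\rangle$ then becomes a sum of averages of bounded multiples of $\mathbb E\langle y,x_j\rangle\langle x_l,x_k\rangle$. These averages are of three kinds.

1. None of the three indices is fixed at $T$. By Lemma 1(a), the term vanishes unless a drawn index equals $T$. This has probability $O(1/T)$.
2. The term is $G_{jk}$, with $j,k$ drawn independently. By (5) and Schur's test, the average is $O(1/T)$.
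3. The term is $G_{jk}$, with $j=k$ or with $j,k$ belonging to the same outer index. Since $G_{jj}=0$, these give exactly the three displayed terms.

The cubic coefficients are $O(f)$ by Lemma 2, and the fourth derivatives are bounded.

(b) We have $\nabla L=-\nabla\mathbb E\langle y,z\rangle+\mathbb E\langle\nabla\varphi(z),\nabla z\rangle$ and $|\nabla\varphi(z)|\lesssim|z|$. For each coordinate other than $w_0$, the derivative of $z$ has $L^2$ norm $O(T^{-1/2}+|\vartheta|)$. This gives (9). For $w_0$, use that $\nabla^2\varphi(0)$ is a positive multiple of the identity and that $x_T$ is independent of the context.

(c) By (6), terms of order three and higher give the stated error. In the quadratic term, the dependence of $v$ on $P_i$ through $m'$ and $Q'$ adds $O(\varrho|\vartheta|^2)$ to $F_j$.

Now hold $v$ fixed and differentiate in $P_{ij}$. This fixes one outer index at $i$, giving a factor $v_i$, and one of its inner indices at $j$. Terms of the first kind still need another index to equal $T$. In terms of the second kind, one index is still drawn from a law in (5). So both kinds contribute $O(v_i|\vartheta|^2I/T)$, and so does $\mathbb E|z^{(1)}|^2$. Terms of the third kind give $v_iF_j$. Multiplying by the softmax Jacobian finishes the proof. ∎

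### B.3 Gradients at Finite Weights

**Lemma 4.** Let $\xi=0$.

(a) With $D=T^{-1}\sum_{I\le i<T}q_i(1-q_i)$, we have $|\nabla_\xi L|\lesssim T^{-1/2}+D$.

(b) Suppose also that $1-q_i\lesssim1/T$ for all $2\le i<T$, and that the loss and prior are matched. Put $\theta=w\chi(\beta)$. Then, up to errors $O(T^{-1/2})$,
$$-\partial_wL=Sg\,\psi(\theta)\chi(\beta),\qquad-\partial_\beta L=Sg\,\psi(\theta)w\chi'(\beta),$$
$$H_1=Sg\,\theta\psi(\theta),\qquad H_i=0\quad(2\le i<T),\qquad H_{Tj}=0 .$$
If moreover $w\beta\psi(\theta)\ge0$ and $\beta\ge-\frac12$, then for $j\ne p(i)$,
$$H_{i,j,p(i)}\ge-O(T^{-1/2}),\qquad H_{i,p(i),j}\le O(T^{-1/2}).$$

*Proof.* Write $\approx$ for equality up to $O(T^{-1/2})$ in $L^2$. By Lemma 1(b), $u_T\approx0$, and $u_i=q_ix_{p(i)}+O_{L^2}(i^{-1/2})$ for $I\le i<T$. The other rows have total weight $O(I/T)$. So for bounded Lipschitz $F$, a second use of Lemma 1(b) gives
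$$\sum_iv_iF(x_T,x_i,u_i)\approx\sum_{i=2}^{T-1}v_i\,\mathbb E\big[F(x_T,x_i,q_ix_{p(i)})\mid\pi,s\big]. \tag{10}$$
In particular, $\sum_iv_ie^{\beta\langle x_T,u_i\rangle}\approx Z$ and $o:=\sum_i\hat v_ix_i\approx\bar\chi B_s$ for deterministic scalars $Z$ and $\bar\chi$. Hence $\nabla\ell(z,y)\approx\nabla\ell(w\bar\chi B_s,y)$, which is a function of $(B_s,y)$.

(a) By Lemma 1(a), it suffices to approximate each $\xi$-derivative of $z$ by a function of $(s,B_s)$ that averages to zero over $s$ when the vector $B_s$ is held fixed. Deterministic multiples of $x_T$ have this property.

- The derivatives in $w_1,b_2,b_3$ are $O(|u_T|)\approx0$.
- The derivative in $w_0$ is $x_T$. By (10), the derivative in $w_2$ is approximately a deterministic multiple of $x_T$.
- The derivative in $b_1$ is approximately $w\,\varpi_s(e_s-\varpi)$, where $\varpi=\nu+\bar\chi B_s$. For fixed $\varpi$, this sums to zero over $s$.

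The derivative in $a$ is $w\sum_i\hat v_i(x_i-o)\,\partial_a\mathrm{score}_i$. The contribution of $\partial_a\hat P_T$ to each score $i<T$ is $\approx0$. The rest is
$$\sum_kP_{ik}\langle x_i,x_k-u_i\rangle\big(\beta\langle x_T,x_k\rangle+\tilde m_k\big),\qquad\tilde m=m'+Q'^\top P_T .$$
This is a covariance under $P_i$, so it is $O(1-q_i)$. For $i\ge I$, Lemma 1(b) shows that it also equals $\beta\langle x_T,x_i\rangle/S+O_{L^2}(q_i+i^{-1/2})$.

Use the first estimate when $q_i\ge\frac12$ and the second otherwise. In the second case, $\hat v_i/v_i=1/Z+O_{L^2}(q_i+i^{-1/2})$. Summing with Lemma 1(b), we find that $\partial_az$ is a deterministic multiple of $x_T$ up to $O_{L^2}(T^{-1/2}+D)$.

(b) Now (10) gives $o\approx\chi B_s$ and $\partial_\beta o\approx\chi'B_s$. The conditional mean of $\nabla\ell(\theta B_s,y)$ is $-\psi B_s$, and $\mathbb E|B_s|^2=Sg$. This gives the first two formulas.

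Put $E_i=e^{\beta\mathbf 1\{s_{p(i)}=s\}}$, $E_1=e^{\beta\mathbf 1\{s_1=s\}}$ and $Z'=(e^\beta+d)/S$. Up to $O(T^{-1/2})$,
$$H_i=-\frac{w\psi}{Z'}\,\mathbb E\big[E_i\langle B_s,x_i-\chi B_s\rangle\big].$$
For $2\le i<T$ this is zero, by the definition of $\chi$. For $i=1$ it is $Sg\theta\psi$, because $\mathbb EB_{ss}=0$. At $\xi=0$, row $T$ affects only the second-layer scores, and its effect on each score $i<T$ is deterministic. Hence $|H_{Tj}|\lesssim1/T+\sum_{i<T}v_i|H_i|$.

The effect of row $i\ge2$ through $m'$ and $Q'$ is a bounded multiple of $H_i$. So, up to $O(T^{-1/2})$,
$$H_{ijk}=-\frac{w\beta\psi}{Z'}(X_j-X_k),\qquad X_j=\mathbb E\big[E_i\langle B_s,x_i-\chi B_s\rangle\mathbf 1\{s_j=s\}\big].$$
Write $E_i=1+(e^\beta-1)\mathbf 1\{s_{p(i)}=s\}$ and use $(e^\beta-1)(1-\chi)=S\chi$. This yields
$$X_j=G_{ij}+(S\omega_j-1)\chi g .$$
For $j<i$, conditioning on the earlier tokens gives $\omega_j=g^{-1}\mathbb E[|B_s|^2\mathbf 1\{s_j=s_{p(i)}=s\}]\in[0,1]$, and $\omega_{p(i)}=1$. For $j=i$, the independence of $s$ and $B_s$ gives $\omega_i=1/S$. Therefore
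$$X_{p(i)}-X_j\ge g\big(1-\delta+S\min(\chi,0)\big).$$
This is positive when $\beta\ge-\frac12$, because then $S\chi\ge-\frac12$. ∎

### B.4 Asymmetric Directions

From now on we divide $A^{(1)}$ by $\sqrt K$ when taking norms and Hessians of $\Theta$. In these coordinates, Algorithm 1 is ordinary gradient descent.

**Lemma 5.** If $E$ is a unit direction orthogonal to the symmetric subspace, then $-\nabla^2L[E,E]\lesssim_Kf+I|\vartheta|$.

*Proof.* Position–position blocks are symmetric, so $E$ vanishes on them. Let $\varepsilon_j$ be $1$ plus $\lambda$ times the norm of the entries of $E$ indexed by position $j$. Then $\sum_j\varepsilon_j^2\lesssim_KT$.

Along $E$, the first-layer score $(i,j)$ changes at rate $O_K(\varepsilon_i+\varepsilon_j)$. The second-layer score of $i$ is an average over $k\sim\hat P_i$ and $l\sim\hat P_T$ of bounded quantities that change at rate $O_K(\varepsilon_i+\varepsilon_k+\varepsilon_l)$. The same holds for the output, with $i\sim\hat v$. So $\partial_E^2z$ and its $\vartheta$-gradient are sums of index averages, with integrands bounded by $O_K(1)$ times the sum of $\varepsilon_j^2$ over the drawn indices. By (5), they are $O_K(I)$.

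Convexity of $\ell$ gives $-\nabla^2L[E,E]\le-\mathbb E\langle\nabla\ell,\partial_E^2z\rangle$. The right side is within $O_K(I|\vartheta|)$ of its value at $\vartheta=0$, which is $\mathbb E\langle y,\partial_E^2z\rangle$. There, each term multiplies one output block of $E$ by one attention block of $E$. If either block has a positional index, the term involves at most two tokens and vanishes by Lemma 1(a). The other terms are $O_K(f)$ by Lemma 2. ∎

## C Analyzing the Dynamics

Split $\Theta=\Theta^s+\Theta^a$ into its symmetric part and the orthogonal remainder. On polynomially bounded parameters, the first three derivatives of $L$ are polynomially bounded in $T$.

### C.1 Leaving the Origin (Stage 1)

By Lemma 1(a), the origin is a critical point. Let $\mathcal H=-d\,\nabla^2L(0)$. It is the sum of a negative semidefinite term from $\varphi$ and a term that is bilinear in $W$ and the attention matrices.

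As in Lemma 5, a nonzero bilinear term needs three centered tokens. So only the centered token–token blocks appear. The classification in Lemma 3(a) applies to these blocks, with (3) in place of $G_{jk}$. The first two kinds of term have norm $O_K(1/T)$.

For the third kind, $P_{ij}=1/i$, $v_i=1/T$, and the first $i$ positions span $i-1$ edges. By (4) and Assumption 2,
$$\mathcal H=\frac{g\log T}{T}\,(\mathcal H_0+\mathcal E)-\mathcal N,\qquad\|\mathcal E\|_{\rm op}\le C\delta,\qquad\mathcal N\succeq0 .$$
Here $\mathcal H_0$ is supported on the directions $\Pi/\sqrt d$ in the blocks of $w,w_2,\beta$, where its quadratic form is $2\beta(w+w_2)$. Its only positive eigenvalue is $\sqrt2$, with eigenvector $(1,1,\sqrt2)/2$. On this vector the form $\mathcal N$ is $O(1/T)$, by Lemma 3(a).

So the top eigenvalue $\mu$ of $\mathcal H$ satisfies $\mu\asymp(\log T)/T$, and all other eigenvalues are at most $\mu/4$. The top unit eigenvector $\mathbf e$ is within $C\sqrt\delta$ of $(1,1,\sqrt2)/2$. Each relabeling sends $\mathbf e$ to $\pm\mathbf e$, and this closeness forces the plus sign. Thus $\mathbf e$ is symmetric, and it has no positional components. Substituting it into the linear part of Lemma 3(b) gives
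$$|\beta/w-\sqrt2|\le C\sqrt\delta,\quad0\le w_2/w\le1+C\delta,\quad|b_1|\le C\delta w,\quad|w_0|\lesssim w/T, \tag{11}$$
and $a,b_2,b_3,w_1=o(w)$.

**Lemma 6.** Let $\varepsilon_0=T^{-C_0}$ for a sufficiently large constant $C_0$. With probability $1-O(T^{-2})$, after a time $\asymp T\log(1/\sigma)/\log T$,
$$\Theta=\pm(1+o(1))\,\varepsilon_0\big(\mathbf e+O(T^{-9})\big),\qquad|\Theta^a|\le T^3\sqrt\sigma .$$
The sign is that of $\langle\mathbf e,\Theta_0\rangle$, where $\Theta_0$ is the initialization.

*Proof.* With the stated probability, $|\langle\mathbf e,\Theta_0\rangle|\ge\sigma T^{-2}$ and $|\Theta_0|\le\sigma T^2$. Let $h=\eta/d$, $\iota_n=\langle\mathbf e,\Theta_n\rangle$ and $R_n=|\Theta_n-\iota_n\mathbf e|/|\iota_n|$.

While $|\iota_n|\le\varepsilon_0$ and $R_n\le T^4$, the nonlinear part of the update is at most $h\mu T^{-15}|\iota_n|$, provided $C_0$ is large. So $|\iota_n|$ grows by a factor $1+h\mu(1+o(1))$ per step, and
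$$R_{n+1}\le(1-h\mu/2)R_n+h\mu T^{-10}.$$
Since $\varepsilon_0/|\iota_0|$ is superpolynomial, the first claim follows.

At a symmetric point the gradient is symmetric. Hence the asymmetric part of the nonlinear term is at most $hT^{O(1)}|\Theta||\Theta^a|$. So $|\Theta^a|$ grows by a factor at most $1+h\mu/3$ per step, and $|\Theta_n^a|\le|\Theta_0|\,|\iota_n/\iota_0|^{1/2}\le T^3\sqrt\sigma$. ∎

### C.2 Reduction to the Symmetric Flow

Reset time to zero at the end of Stage 1. We will show that in Stages 2 and 3 the point $\Theta^s$ is regular, the total time is $O_K(T)$, and $\int(f+|\vartheta|)\,dt\lesssim_K\log T$.

Linearize the update around $\Theta^s$. Its Hessian commutes with relabeling, so it preserves the asymmetric subspace. By Lemma 5, as long as $\Theta^a$ is superpolynomially small, it grows by a total factor of at most $\exp(O_K(\log^3T))$. Since $\sigma\le e^{-\log^4T}$, it remains superpolynomially small.

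The piecewise linear interpolation of $\Theta^s$ therefore solves the gradient flow up to an additive error $T^{O(1)}(\eta+|\Theta^a|)$. By the choice of $\eta$, this is smaller than any prescribed power of $1/T$. The time horizon is polynomial and $|w|\gtrsim\varepsilon_0$, so every estimate below tolerates such an error. We omit it from the notation. The two arguments are run together, up to the first time at which either would fail.

### C.3 Learning the Tree (Stage 2)

The estimates used in this stage are unchanged under $\vartheta\mapsto-\vartheta$, so we write them for $w>0$. Define
$$\Lambda=dgK^3,\qquad\tau(t)=\Lambda T\int_0^tw\beta,\qquad\zeta=\frac{w_2}w,\qquad Y_i=\sum_{j\le i,\ j\ne p(i)}e^{A_{ij}-A_{i,p(i)}} .$$
Let $N$ be the norm of $\xi$ with $a$ replaced by $a/\sqrt K$.

**Lemma 7.** For a large constant $C_1=C_1(\Delta)$, the clock reaches $C_1T$ at a time $t_1\lesssim T$. For a constant $C_2$ independent of $K$, the following hold on $[0,t_1]$.

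- **(H1)** All auxiliary parameters are at most $K^{-1/2}$ in absolute value.
- **(H2)** $A_{ij}\le A_{i,p(i)}+\delta$ for all $2\le i<T$ and $j\le i$. Also $|A_{ij}|\le1$ for $i\ge I$ and $j\ne p(i)$.
- **(H3)** $\frac12\le\beta/w\le2$ and $-\sqrt\delta\le\zeta\le1+\sqrt\delta$. The coordinates $a,b_1,b_2,b_3,w_1$ are at most $\sqrt\delta\,w$ in absolute value, and $|w_0|\le C_2(w/T+w^2)$.
- **(H4)** $0<w\le f/K$.

At time $t_1$, we have $Y_i\le1/T$ for all $2\le i<T$, $w\asymp\Lambda^{-1/2}$, and $N\lesssim_KT^{-1/4}$.

*Proof.* By Lemma 6 and (11), (H1)–(H4) hold strictly at time zero. We assume them up to a time with $\tau\le C_1T$, and show that none can be the first to fail.

They imply that the point is regular, that $Tv_i\in[\frac12,2]$, and that $P_{ij}\le e^{3\delta}q_i$. They also give $|\vartheta|\le4w$. The errors in (9) therefore satisfy
$$|r|\lesssim fw\,(1/\log T+w).$$
So $|r|\le\delta fw$ always, and $K|r|\le\delta fw$ while $w\le T^{-1/3}$. By (8), $fw/3\le\dot w\le3fw$.

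**Step 1: The parent stays ahead.** Fix a row $2\le i<T$. Write $P_j=P_{ij}$, $A_j=A_{ij}$, $p=p(i)$ and $q=q_i$, and let a prime denote $d/d\tau$. Lemma 3(c) gives
$$A_j'=Tv_i\big[P_j(\gamma_j-\bar\gamma)+\epsilon_j\big],\qquad|\epsilon_j|\le\delta P_j(1-P_j), \tag{12}$$
where $\gamma_j=F_j/(gw\beta)$ and $\bar\gamma=\sum_kP_k\gamma_k$. Let $P(\partial j)$ be the mass that the row places on the tree neighbors of $j$. By Assumption 2,
$$\big|\gamma_j-\mathbf 1\{j=p\}-\zeta P(\partial j)\big|\le C\delta. \tag{13}$$

Suppose that $A_j=A_p+\delta$. Then $|P_j/q-1|\le C\delta$, and
$$P(\partial j)\le\min(1-P_j,\ \Delta e^{4\delta}P_j)\le1-\frac1{2\Delta}.$$
So $\gamma_p-\gamma_j\ge1/(3\Delta)$, and (12) gives $A_p'>A_j'$. The first part of (H2) cannot fail.

**Step 2: Progress of a row.** We claim that
$$Y_i'\le-c\,q(1-q)Y_i \tag{14}$$
if $q\le1/(8\Delta)$, if $|\zeta|\le1/8$, or if $i\ge I$. For $j\ne p$ we have $P_j\le\min(2q,1-q)\le4q(1-q)$, so the errors in (12) are at most $4\delta q(1-q)$. It therefore suffices to show that
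$$q(\gamma_p-\bar\gamma)-P_j(\gamma_j-\bar\gamma)\ge q(1-q)/3 .$$

In the first two cases, (13) gives $\gamma_p-\gamma_k\ge\frac12$ for all $k\ne p$. Hence $\gamma_p-\bar\gamma\ge(1-q)/2$. The left side equals $(q-P_j)(\gamma_p-\bar\gamma)+P_j(\gamma_p-\gamma_j)$. This is at least $q(1-q)/2$ if $P_j\le q$, and at least $q(\frac12-C\delta)$ otherwise.

In the remaining case, $i\ge I$ and $q>1/(8\Delta)$. Every non-parent has mass at most $C(1-q)/i$. All but $\Delta$ of them satisfy $\gamma_k\le C\delta+C/i$. So again $\gamma_p-\bar\gamma\ge(1-q)/2$, while $|P_j(\gamma_j-\bar\gamma)|\le C(1-q)/i$. This proves (14).

The ratio $(1-q)/q$ is within a constant factor of $Y_i$, and $Y_i(0)\le i$. So for $i\ge I$, (14) shows that $Y_i$ falls below $1$ at a clock time $\tau_i\le Ci$. After that, $Y_i\le C/(1+\tau-\tau_i)$. Consequently,
$$\int(1-q_i)\,d\tau\le Ci,\qquad\int q_i(1-q_i)\,d\tau\le C\log T\qquad(i\ge I). \tag{15}$$
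For $j\ne p$, (12) and (13) give $|A_j'|\le C(1-q)(\delta+q)/i$. By (15), $|A_j|\le C\delta+C(\log T)/I\le\frac12$. The second part of (H2) cannot fail.

**Step 3: Size of the signal.** The first case of (14) gives $q_i\ge c$ for $i\le c\tau$. Since $|A_{ij}'|\le CP_{ij}$, we have $q_i\le C/i$ for $i\ge C\tau$. Always $q_i\ge1/(2i)$. These bounds determine $f$, and $(w^2)'\asymp f/(\Lambda T)$ then determines $w$:
$$f\asymp\frac{\log T+\tau}T,\qquad w^2-w(0)^2\asymp\frac{\tau(\log T+\tau)}{\Lambda T^2}. \tag{16}$$
Thus $w\lesssim K^{-3/2}f$, so (H4) cannot fail. Also $\tau\lesssim_KTw$, and $\int f\,dt\le3\int dw/w\lesssim\log T$. In particular, the elapsed time is $O(T)$.

**Step 4: The competing circuits fall behind.** The weighting of $a$ gives $N\dot N=-\xi\cdot\nabla_\xi L$. Let $J=|\nabla_\xi L(w,\beta,0)|$. On the segment from $0$ to $\xi$, convexity of $\ell$ and Lemma 3(a) give
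$$\begin{aligned}-\nabla^2L[\xi,\xi]&\le\nabla^2\mathbb E\langle y,z\rangle[\xi,\xi]+O(\|z\|_{L^2})|\xi|^2\\&\le2|f_2w_2b_1|+O(1/T+f^2)|\xi|^2 .\end{aligned}$$
Hence $\dot N\le(C\delta f+O_K(f^2))N+O_K(J)$. Since $\dot w\ge fw/3$,
$$\frac d{dt}\frac N{\sqrt w}\le O_K(f^2)\frac N{\sqrt w}+O_K\Big(\frac J{\sqrt w}\Big).$$
By (16), $\int f^2dt\lesssim_K\int((\log T)/T+w)\,dw/w\lesssim_K1$. It remains to integrate $J/\sqrt w$.

While $w\le T^{-1/6}$, use (9) and $|f_3|\lesssim I/T$, which give $J\lesssim w(I/T+f^2)$. Since $Tf\gtrsim\max(1,Tw)$, this range contributes
$$\lesssim\int_0^{T^{-1/6}}\Big(\frac I{\max(1,Tw)}+f\Big)\frac{dw}{\sqrt w}\lesssim_KT^{-1/4}.$$
For $w\ge T^{-1/6}$, use Lemma 4(a). Its term $T^{-1/2}$ contributes $O(T^{-1/2}\int w^{-5/2}dw)=O(T^{-1/4})$. By (15), $\int D\,d\tau\lesssim\log T$. Since $dt\lesssim d\tau/(Tw^2)$, the term $D$ contributes $O(T^{-7/12}\log T)$.

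Initially $N/\sqrt w\lesssim1/T$. Grönwall's inequality now gives
$$N\lesssim_KT^{-1/4}\sqrt w .$$
In particular, $|\xi|=o(w)$ once $w\ge T^{-1/3}$.

**Step 5: The bounds (H3).** We check each boundary using (8) and (9).

- If $\beta=2w$, then $\dot\beta-2\dot w\le fw(-2+C\sqrt\delta)<0$.
- If $\beta=w/2$, then $\dot\beta-\dot w/2\ge fw(\frac34-C\sqrt\delta)>0$.
- If $|w_0|=C_2(w/T+w^2)$ with $C_2$ large, then $|w_0|$ is decreasing by Lemma 3(b), while the bound is increasing.

By Step 4, the other bounds need checking only while $w\le T^{-1/3}$. In that range, $|\dot a|$, $|\dot b_k|$ and $|\dot w_1|$ are at most $C\delta fw<\sqrt\delta\,\dot w$. Moreover $-C\delta\le\dot w_2/\dot w\le1+C\delta$, so $\zeta$ cannot leave its interval.

**Step 6: Early rows and auxiliary parameters.** By (16), $w\ge T^{-1/3}$ after clock time $O_K(T^{2/3})$. From then on $|\zeta|\le1/8$, so (14) also holds for the rows $i<I$. These rows have $Y_i\le2I$ by (H2). Hence $\int(1-q_i)\,d\tau\lesssim_KT^{2/3}$ for $2\le i<I$.

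We can now bound $\int n_k\,d\tau$. Rows $1$ and $T$ and the children of $k$ contribute $O(T)$. Every other row $i\ge I$ contributes $O(1)$, by (15) and regularity. The other early rows contribute $O_K(IT^{2/3})$ in total. So $\int(1+n_k)\,d\tau\lesssim T$.

By (7), each auxiliary parameter moves by at most
$$O\Big(\frac{K^2}{\Lambda T}\int(1+n_k)\,d\tau\Big)=O(1/K).$$
Thus (H1) cannot fail, and the clock reaches $C_1T$. By (14), every row satisfies $Y_i\le C/(\tau-CT)$ for $\tau>CT$. This is at most $1/T$ at time $t_1$ if $C_1$ is large. The bounds on $w$ and $N$ follow from Steps 3 and 4. ∎

### C.4 Decreasing the Loss (Stage 3)

Assume the hypotheses of Theorem 1(b), and restore the true signs of $w$ and $\beta$. Constants may now depend on $K$. Let $(\bar w,\bar\beta)$ start from $(w,\beta)(t_1)$ and solve
$$\dot{\bar w}=Sg\,\psi(\bar\theta)\chi(\bar\beta),\qquad\dot{\bar\beta}=Sg\,\psi(\bar\theta)\bar w\chi'(\bar\beta),\qquad\bar\theta=\bar w\chi(\bar\beta).$$
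For large $K$, we start with $0<\bar\theta<\theta^*$. Both $|\bar w|$ and $|\bar\beta|$ increase, and
$$\dot{\bar\theta}=Sg\,\psi(\bar\theta)\big(\chi^2+\bar w^2\chi'^2\big).$$
So $\bar\theta$ increases to $\theta^*$ exponentially fast, $\int\psi(\bar\theta)\,dt\lesssim1$, and the solution is bounded. Along it,
$$\bar w\,d\bar w=\frac{\chi(\bar\beta)}{\chi'(\bar\beta)}\,d\bar\beta. \tag{17}$$

For $\bar\beta<0$ we have $|\chi/\chi'|\ge|\bar\beta|/2$. So (17) and (H3) give $|\bar w|\ge|\bar\beta|/2$. Reaching $\bar\beta=-\frac12$ would then force $\bar\theta\ge(1-e^{-1/2})/(4S)>1/(12S)$. The condition on $M$ says that the normalized $\theta^*$ is at most $1/(12S)$, which rules this out. On both branches, therefore, $\bar\beta\ge-\frac12$.

**Lemma 8.** Let $t_2=t_1+c_K\log T$, with $c_K$ small. The following hold on $[t_1,t_2]$.

1. $N\le T^{-1/5}$ and $|(w,\beta)-(\bar w,\bar\beta)|\le T^{-1/6}$.
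2. $Y_i\le2/T$ for all $2\le i<T$, and $|A_{ij}|\le1$ for $i\ge I$ and $j\ne p(i)$.
3. The parameters $m_1,m'_1,Q_{l1},Q'_{l1}$ lie in $[-C_K,2K^{-1/2}]$. All other auxiliary parameters are at most $2K^{-1/2}$ in absolute value.

*Proof.* Assume these bounds up to some time. The point is then regular, and $1-q_i\lesssim1/T$. Put $\varepsilon=T^{-1/6}$.

By Lemma 4(a) and smoothness, $\dot N\lesssim N+T^{-1/2}$. By Lemma 4(b), $(w,\beta)$ solves the planar system up to $O(T^{-1/5})$. Since $N(t_1)\lesssim T^{-1/4}$, Grönwall's inequality improves both bounds in item 1 when $c_K$ is small. By smoothness, the conclusions of Lemma 4(b) hold at the current point with errors $O(\varepsilon)$, and with $(\bar w,\bar\beta)$ in the main terms.

For $j\ne p(i)$, (6) and the sign statement of Lemma 4(b) give
$$\dot A_{i,p(i)}\ge-O\big(T(1-q_i)\varepsilon\big),\qquad\dot A_{ij}\le O\big(TP_{ij}(\varepsilon+1-q_i)\big).$$
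Both bounds are $O(\varepsilon)$, so $\log Y_i$ increases by $o(1)$. For $i\ge I$, we also have $|\dot A_{ij}|\lesssim TP_{ij}\lesssim1/I$. These entries were at most $\frac12$ at time $t_1$, and they move by $o(1)$. This improves item 2.

The speed of $\alpha_k$ is $O(\sum_{i<T}P_{ik}(1-P_{ik})+|H_{Tk}|)=O(\varepsilon)$. The second-layer auxiliary parameters have speed $O(I\varepsilon)$, apart from the main term $Sg\bar\theta\psi(\bar\theta)\ge0$ of $H_1$. This term acts only on the four families named in item 3, and it decreases them.

The factors $Tv_1$ and $TP_{Tl}$ are bounded independently of $C_K$. Indeed, all positional scores are at most $1$, and all but $\Delta+1$ of them are at least $-1$. The total decrease is therefore $O(\int\psi(\bar\theta)\,dt)$, with a constant independent of $C_K$. Taking $C_K$ larger than this bound improves item 3. ∎

### C.5 Proofs of the Main Theorems

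**Proof of Theorem 1.** At time $t_1$, we have $Y_i\le1/T$, $|\xi|\lesssim_KT^{-1/4}$ and $v_i\asymp1/T$, and $\Theta^a$ is superpolynomially small. Substituting into (2) verifies Definition 1. Moreover $w\chi(\beta)\asymp1/\Lambda$. Lemma 6 gives the sign and the number of steps, since Stage 2 adds only time $O(T)$. This proves (a).

By Lemma 8, the same substitution works at time $t_2$. There, $|w\chi(\beta)-\theta^*|$ is polynomially small. By (1) and Lemma 1(b), so is $\mathbb E|z-\theta^*B_s|^2$. The gradient $\nabla\ell(\theta^*B_s,y)$ has mean zero given $\pi$ and the input, and $\nabla^2\varphi$ is bounded. Hence
$$L-L^*\lesssim\mathbb E|z-\theta^*B_s|^2,$$
which proves (b). ∎

**Proof of Theorem 2.** Formula (1) holds on every input. Lemma 1(b) uses only double stochasticity and the bound $\rho$, so it applies to $\tilde\pi$. The ratio in (1) is therefore $\chi(\beta)(\tilde\pi(\cdot\mid s)-\nu)+O_{L^2}(T^{-1/2})$. Finally, $w\chi(\beta)$ is polynomially close to $\theta^*=1$. ∎

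**Proof of Theorem 3.** By Steps 2 and 3 of Lemma 7, a row $i\ge I$ first gives half of its attention to its parent at a clock time $\tau\in[ci,Ci]$. By (16), $\dot\tau\asymp\tau^2/T$ from then on. We may take $C_1\ge2C$. The time remaining until $t_1$ is then
$$\asymp T\Big(\frac1\tau-\frac1{C_1T}\Big)\asymp\frac Ti .$$
Each step takes time $\asymp\eta$, which gives the result. ∎
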